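# The Power of Finetuning before Pretraining for Linear Regression under Mild Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask at what point online SGD should use its scarce target data when the source and target covariances agree up to a factor $1\pm\varepsilon$ but need not commute. The answer is at the start. We prove a risk lower bound for every interleaving of $M$ source and $N\le M$ target samples with arbitrary stable stepsizes, and a matching upper bound for schedules that take all target steps first. For every target problem with bounded signal-to-noise ratio, this reversed order is therefore optimal against the worst such shift, up to a constant factor in risk and a logarithmic factor in $M$. In contrast, pretraining-finetuning, even mixing and replay do essentially no better than the better dataset alone. Under power-law conditions we determine both rates up to constants, and the gap is polynomial. In one example, $\sqrt M$ target samples improve the risk from $M^{-4/5}$ to $M^{-11/13}$ when used first, and leave the rate unchanged when used last.

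## 1 Introduction

Transfer learning usually visits the abundant source data first and the scarce target data last. Wu et al. (2022) analyzed this procedure for online *stochastic gradient descent* (SGD) in linear regression under *covariate shift*. They obtained sharp risk bounds in terms of the source covariance $G$ and the target covariance $H$.

Their bounds allow arbitrary $G$ and $H$, but leave the bias as a product of contractions in the two matrices. Their comparisons with supervised learning evaluate this product by assuming that $G$ and $H$ commute. Under that assumption, a *mild* shift $(1-\varepsilon)H\preceq G\preceq(1+\varepsilon)H$ only rescales the speed of each coordinate. Source data are then essentially as good as target data.

We show that the picture changes without commutativity. While source gradients fit a leading eigendirection of $H$, they also move the iterate slightly along directions of low curvature. Later steps are too short to undo this *leakage*. Its size is proportional to the fraction of the signal fitted by source steps. This suggests letting the target data fit the signal first, and letting the source data remove the noise afterwards. We prove that this is the best way to run SGD:

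- **Target data should come first.** Take any schedule, move its target steps to the front, and follow them with a geometrically decaying source phase. The worst-case risk over mild shifts grows by at most a constant factor, given logarithmically more source data. No condition on the spectrum of $H$ is needed (Theorem 4.1).
- **The usual orders do not combine the datasets.** In the same sense, pretraining-finetuning, even mixing and replay are each matched by training on one dataset only (Theorem 4.2).
- **The gap is polynomial.** Under power-law conditions we find both rates up to constants, jointly in $M$, $N$ and $\varepsilon$. These lower bounds hold even for schedules tuned to the shift (Theorem 4.3). Target-first SGD starts to reduce the cost of the shift at the same $N$ at which any estimator can (Proposition 4.4).

**Notation.** We write $\|v\|_A^2=v^\top Av$. The symbols $\lesssim,\gtrsim,\eqsim$ hide absolute constants. In statements about power laws, these may also depend on the parameters $a,r,\alpha$ defined below. No constant depends on the dimension.

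### 1.1 Additional Related Work

**Learning under Covariate Shift.** For commuting power-law covariances, Shabanzadeh et al. (2026) identify a regime where pretraining-finetuning attains the minimax exponent and beats both datasets alone. Liu et al. (2025) treat source-only estimation with known covariances. Deng and Kpotufe (2025) give a mixed-sample SGD that adapts to the better dataset.

Under bounded likelihood ratios, Ma et al. (2023) show that unweighted ridge regression is nearly minimax over a norm ball. For smoother parameters, the unweighted guarantee of Fan et al. (2025) measures smoothness with the *source* operator, while their guarantees for target smoothness use the likelihood ratio. Without shift, SGD avoids the saturation of ridge regression (see Wu et al., 2025). Our bounds show how much of this advantage survives a mild shift under the best use of the target data.

**Data Order.** Kotha and Liang (2026) and Baek et al. (2026) report gains from replay and from early exposure to target data. Feng et al. (2026) analyze early exposure in two-layer linear networks, and Wen et al. (2026) design data and stepsize schedules jointly. We know of no earlier result showing that the fully reversed order is optimal.

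**SGD.** The variance upper bounds in Appendix C.1 use standard arguments (Ge et al., 2019; Zou et al., 2021; Wu et al., 2021). Removing their logarithm for power-law spectra is also a known idea (Pan et al., 2022; see Li et al., 2026, for power decay). Lemma D.1 is in the spirit of perturbation estimates for regularization filters (Jin and Tautenhahn, 2009). Our main ingredients are its instance-wise form and a positivity argument that bounds the leakage of every schedule from below.

## 2 Problem Setup

**Linear Regression under Mild Shift.** Covariates lie in $\mathbb R^d$. Their second moments are $G\succ0$ on the source domain and $H\succ0$ on the target domain. The eigenpairs of $H$ are $(\lambda_i,v_i)$, with $\lambda_1\ge\lambda_2\ge\cdots$.

**Definition 1 (Mild shift).** For $\varepsilon\in[0,1/2]$, the shift is $\varepsilon$-*mild* if $(1-\varepsilon)H\preceq G\preceq(1+\varepsilon)H$.

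A likelihood ratio in $[1-\varepsilon,1+\varepsilon]$ implies this condition. The next two assumptions hold throughout.

**Assumption 1 (Fourth moments).** There is $\alpha\ge1$ such that each domain, with second moment $A$, satisfies $\mathbb E[xx^\top Bxx^\top]\preceq\alpha\operatorname{tr}(AB)A$ for all $B\succeq0$. Gaussian covariates have $\alpha=3$.

**Assumption 2 (Noise).** In both domains $y=x^\top w^*+\xi$, where $\xi$ is independent of $x$, with mean zero and variance $\sigma^2>0$.

**Schedules.** A *schedule* $\pi$ is a deterministic ordering of $M$ source steps and $N$ target steps, with stepsizes $\gamma_n\ge0$ that are not all zero. From $w_0=0$, step $n$ draws a fresh sample from its domain and sets
$$w_n=w_{n-1}+\gamma_n(y_n-x_n^\top w_{n-1})x_n .$$
The schedule is *admissible* if $\gamma_n\le\bar\gamma:=1/(4\alpha\operatorname{tr}H)$ for all $n$.

The *time* of a set of steps is the sum of their stepsizes. Let $s_n$ and $t_n$ be the source and target time in the first $n$ steps. Let $s,t$ be their final values, and $T=s+t$.

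**Definition 2 (Orders).** A schedule is *target-first* if all target steps precede all source steps. It is *source-led* if $s_nt\ge t_ns$ for every $n$.

A source-led schedule never gets further through its target time than through its source time. Pretraining-finetuning is source-led. So is any sequence of rounds, each made of source steps followed by target steps, in which the target's share of the round's time is nondecreasing. This covers even mixing, replay during finetuning, and gradual annealing towards the target.

A *geometric phase with epoch length $K$* has $1+\lceil\log_2K\rceil$ epochs of $K$ steps, with the stepsize halved between epochs. This is the decay used by Wu et al. (2022), with $K$ as their effective sample size.

**Excess Risk.** Put $\mathrm{Risk}(\pi)=\mathbb E\|w_{M+N}-w^*\|_H^2$. For a fixed target problem, let $\mathcal R_\varepsilon(\pi)$ be the supremum of $\mathrm{Risk}(\pi)$ over $\varepsilon$-mild source distributions satisfying the assumptions. Every $G$ in Definition 1 occurs, since one can apply $G^{1/2}H^{-1/2}$ to the target covariates.

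**Additional Notation.** Let $\mathrm{SNR}=\alpha\|w^*\|_H^2/\sigma^2$. The target steps of a schedule are summarized by
$$q(\lambda)=\prod_{n\text{ target}}(1-\gamma_n\lambda),\qquad S=\sum_{n\text{ target}}\gamma_n^2 .$$
For $\tau>0$, let
$$D(\tau)=\sum_i\min\{1,\tau\lambda_i\}^2,\qquad \Lambda(\tau)=\max_i\lambda_ie^{-2\tau\lambda_i}\le1/\tau .$$

## 3 Main Results

Both of our bounds are expressed through
$$
\begin{aligned}
\Phi(\tau,K,q,S)={}&\underbrace{\|e^{-2\tau H}w^*\|_H^2}_{\text{bias}}
+\underbrace{\varepsilon^2\Lambda(\tau)^2\,\|(H+\tau^{-1}I)^{-1}q(H)w^*\|_H^2}_{\text{leakage}}\\
&+\underbrace{\sigma^2\Big(\frac{D(\tau)}K+S\operatorname{tr}(H^2e^{-4\tau H})\Big)}_{\text{variance}} .
\end{aligned}
$$

**An Upper Bound.** We first consider target-first schedules.

**Theorem 3.1 (upper bound).** *Let $\tau>0$, and let $K\ge16\tau/\bar\gamma$ be an integer. Let $\pi$ consist of any target steps of size at most $\bar\gamma$, followed by a geometric source phase with epoch length $K$ and time $16\tau$. Then $\pi$ is admissible and*
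$$\mathcal R_\varepsilon(\pi)\lesssim(1+\mathrm{SNR})\,\Phi(\tau,K,q,S).$$

The bias and the term $D(\tau)/K$ are familiar from supervised learning. The leakage involves only $q(H)w^*$, the signal that the target steps leave unfitted. The last term is the target noise that survives the source phase.

**A Lower Bound.** No order can avoid any of these terms.

**Theorem 3.2 (lower bound).** *Every admissible schedule satisfies*
$$\mathcal R_\varepsilon(\pi)\gtrsim\Phi(T,M+N,q,S).$$
*If $\pi$ is source-led and $s\ge t$, the bound also holds with $q$ replaced by $1$.*

For Gaussian targets, the hard sources can be chosen with likelihood ratio in $[1-2\varepsilon,1+2\varepsilon]$; see Remark D.3.

**Implication for Pretraining.** Without target steps, $q=1$ and the leakage equals
$$\varepsilon^2(\tau\Lambda(\tau))^2\,\|(I+\tau H)^{-1}w^*\|_H^2 .$$
The last factor is the population bias of ridge regression with penalty $1/\tau$. Also, $\tau\Lambda(\tau)\eqsim1$ whenever $H$ has an eigenvalue of order $1/\tau$. Pretraining then pays $\varepsilon^2$ times the ridge bias, however small its own bias would be without shift.

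## 4 Discussions

From now on $1\le N\le M$.

**The Power of Training on Target Data First.** The function $\Phi$ does not record where the target steps occur. This gives our main conclusion.

**Theorem 4.1 (Target-first vs. every schedule).** *For every admissible $\pi$ there is an admissible target-first schedule $\pi'$ such that*
$$\mathcal R_\varepsilon(\pi')\lesssim(1+\mathrm{SNR})\,\mathcal R_\varepsilon(\pi).$$
*It consists of the $N$ target steps of $\pi$, with unchanged stepsizes, followed by one geometric phase on $O(M\log 2M)$ source samples. Its construction uses only the stepsizes of $\pi$.*

**The Limitation of Pretraining-Finetuning.** Source-led schedules obtain nothing from having both datasets.

**Theorem 4.2 (Source-led vs. one dataset).** *For every admissible source-led $\pi$ there is an admissible $\pi'$ with*
$$\mathcal R_\varepsilon(\pi')\lesssim(1+\mathrm{SNR})\,\mathcal R_\varepsilon(\pi)$$
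*that uses either only $O(M\log2M)$ source samples or only $O(N\log2N)$ target samples.*

**Exact Rates.** Fix $a>1$, $r>1$ and $\alpha\ge3$. Let $\mathcal P$ be the class of instances, in any dimension, with an $\varepsilon$-mild shift and
$$\sigma^2=1,\qquad\lambda_i\le i^{-a},\qquad\|H^{1/2-r}w^*\|_2\le1 .$$
Define
$$\rho_0=M^{-\frac{2ar}{2ar+1}},\qquad \rho_{\rm sup}=N^{-\frac{2ar}{2ar+1}},\qquad \rho_{\rm pre}=\frac{(\varepsilon^2M)^{\frac1{2a+1}}}{M},\qquad \rho_{\rm first}=\rho_0\Big(\varepsilon^2\Big(\frac MN\Big)^{r-1}\Big)^{\frac1{2ar+1}}.$$

**Theorem 4.3 (Rates).** *The optimal rate on $\mathcal P$ is*

1. *$\rho_0+\min\{\rho_{\rm pre},\rho_{\rm sup}\}$ among source-led schedules;*
2. *$\rho_0+\min\{\rho_{\rm pre},\rho_{\rm first}\}$ among all schedules, and a target-first schedule attains it.*

*In each case, one admissible schedule of the stated kind has risk $\lesssim$ the rate on all of $\mathcal P$. Conversely, on one Gaussian instance in $\mathcal P$, every admissible schedule of that kind has risk $\gtrsim$ the rate. The schedule and the instance depend only on $a,r,\alpha,\varepsilon,M,N$.*

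For example, take $a=2$, $r=3$, $N=\sqrt M$ and any fixed $\varepsilon>0$. Pretraining alone has rate $M^{-4/5}$, and so does optimally tuned pretraining-finetuning. Reversing the two phases gives $M^{-11/13}$.

In general, for $\varepsilon>0$, we have $\rho_{\rm first}<\rho_{\rm pre}$ exactly when $\varepsilon^2N>(\varepsilon^2M)^{1/(2a+1)}$. This threshold is information-theoretic.

**Proposition 4.4 (All estimators).** *Suppose $\varepsilon^2M\ge1$. Every estimator based on the $M+N$ samples has, on some Gaussian instance in $\mathcal P$, risk*
$$\gtrsim\min\big\{\rho_{\rm pre},\ M^{-1}(M/N)^{1/(2a)}\big\}.$$

The minimum equals $\rho_{\rm pre}$ exactly when $\varepsilon^2N\le(\varepsilon^2M)^{1/(2a+1)}$. Moreover, $\rho_{\rm first}\le\rho_0(M/N)^{1/(2a)}$. Hence target-first SGD is within a factor $O(M^{1/(2ar+1)})$ of the best estimator, and its exponent approaches the minimax exponent as $r\to\infty$.

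## 5 Concluding Remarks

Under a mild shift that need not commute with the target covariance, the best use of target data in one-pass SGD is to run it first. The usual order can be polynomially worse. Three questions remain open.

**Fixed Shifts.** Theorems 4.1 and 4.2 hold for each target problem, but take the worst case over $G$. Theorem 4.3 shows that tuning to $G$ does not change the power-law rates. We do not claim that target-first wins for every individual $G$.

**Other Algorithms.** For finite $r$, a gap remains between Theorem 4.3 and Proposition 4.4. Closing it from above would require something other than reordering and admissible stepsizes, such as data reuse.

**Low Noise.** Our comparisons lose a factor $1+\mathrm{SNR}$. The noiseless problem needs a sharper treatment of the sampling noise.

## A A Comparison of the Schedules

The table lists the optimal rates on $\mathcal P$. Every row follows from the proof of Theorem 4.3; the first also uses the commuting case of Lemma D.1.

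| Schedules | Optimal rate |
|---|---|
| Source only, when $G$ and $H$ commute | $\rho_0$ |
| Source only | $\rho_0+\rho_{\rm pre}$ |
| Target only | $\rho_{\rm sup}$ |
| Source-led, including pretraining-finetuning | $\rho_0+\min\{\rho_{\rm pre},\rho_{\rm sup}\}$ |
| Target-first, or all schedules | $\rho_0+\min\{\rho_{\rm pre},\rho_{\rm first}\}$ |

## B Preliminaries

Mildness gives $\|\cdot\|_G\eqsim\|\cdot\|_H$. By the min-max principle, the ordered eigenvalues $\mu_i$ of $G$ satisfy
$$\lambda_i/2\le\mu_i\le3\lambda_i/2. \tag{1}$$
In particular, admissible stepsizes are at most $1/(2\alpha\operatorname{tr}G)$.

Let $\Delta_n=w^*-w_n$ have mean $m_n$ and covariance $C_n$. Let $A_n\in\{G,H\}$ be the second moment at step $n$. Then
$$\Delta_n=(I-\gamma_nA_n)\Delta_{n-1}+\gamma_n\zeta_n,\qquad \zeta_n=(A_n-x_nx_n^\top)\Delta_{n-1}-\xi_nx_n .$$
The vector $\zeta_n$ has conditional mean zero, and its two terms are uncorrelated. Therefore
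$$
\begin{gathered}
m_n=(I-\gamma_nA_n)m_{n-1},\\
C_n=(I-\gamma_nA_n)C_{n-1}(I-\gamma_nA_n)+\gamma_n^2\,\mathbb E\zeta_n\zeta_n^\top,\\
\sigma^2A_n\preceq\mathbb E\zeta_n\zeta_n^\top\preceq\big(\sigma^2+\alpha\mathbb E\|\Delta_{n-1}\|_{A_n}^2\big)A_n .
\end{gathered}\tag{2}
$$
Writing $m,C$ for the final values, we have $\mathrm{Risk}(\pi)=\|m\|_H^2+\operatorname{tr}(HC)$.

Let $p(\lambda)$ be the product of $1-\gamma_n\lambda$ over source steps, and let $P=pq$ be the product over all steps. Subscripts $<n$ and $>n$ restrict a product to earlier or later steps. For $0<\lambda\le\lambda_1$,
$$P(\lambda)\ge e^{-2T\lambda},\qquad 1-P(\lambda)\ge\tfrac12\min\{1,T\lambda\}. \tag{3}$$
By telescoping,
$$\lambda\sum_n\gamma_nP_{<n}(\lambda)=\lambda\sum_n\gamma_nP_{>n}(\lambda)=1-P(\lambda). \tag{4}$$
The fraction of a coordinate that is fitted by source steps is
$$f(\lambda)=\lambda\sum_{n\text{ source}}\gamma_nP_{<n}(\lambda)\in[0,1].$$

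**Lemma B.1 (Effect of the order).** *For admissible schedules and $0<\lambda\le\lambda_1$:*

1. *$q\le P+f$.*
2. *If the schedule is source-led and $s\ge t$, then $1\le P+2f$.*
3. *If it is source-led and $t\ge s$, then $\lambda\sum_{n\text{ target}}\gamma_nP_{>n}\ge(1-P)/2$.*

*Proof.* Since $P_{<n}\ge q\,p_{<n}$, telescoping gives $f\ge q(1-p)=q-P$.

In case 2, $s_ns\ge s_nt\ge t_ns$. So every prefix has at least as much source time as target time. The weights $P_{<n}$ are nonnegative and nonincreasing. By summation by parts, source steps contribute at least half of the first sum in (4).

In case 3, $(t-t_n)t\ge(t-t_n)s\ge(s-s_n)t$. So every suffix has at least as much target time as source time. Apply the same argument backwards to the second sum in (4). ∎

## C Variance Error Analysis

### C.1 Upper Bounds

**Lemma C.1 (One phase).** *Run SGD on one domain with second moment $A$, from a fixed error $\Delta_0$, with stepsizes at most $1/(2\alpha\operatorname{tr}A)$. Put $b=\sigma^2+\alpha\|\Delta_0\|_A^2$. Then, for all $n$,*
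$$\sigma^2+\alpha\mathbb E\|\Delta_n\|_A^2\le2b,\qquad C_n\preceq2b\sum_{i\le n}\gamma_i^2A\prod_{i<l\le n}(I-\gamma_lA)^2 .$$

*Proof.* Both claims hold at $n=0$. If the first holds before step $n$, then (2) gives the second at step $n$.

Each eigenvalue $\mu$ of $A$ satisfies $\sum_{i\le n}\gamma_i\mu\prod_{i<l\le n}(1-\gamma_l\mu)^2\le1$, by telescoping. Hence
$$\operatorname{tr}(AC_n)\le2b\,(\max_i\gamma_i)\operatorname{tr}A\le b/\alpha .$$
Together with $\|m_n\|_A\le\|\Delta_0\|_A$, this gives the first claim at step $n$. ∎

We will also use the following estimate. If $0\le b_i\lesssim i^{-a}$ and $\theta>0$, then
$$\sum_ib_i^2e^{-\theta b_i}\lesssim\sum_i\min\{i^{-a},1/\theta\}^2\lesssim\theta^{-2+1/a}. \tag{5}$$

**Lemma C.2 (Two decays).** *For an admissible source phase of time $16\tau$, let $V=\sum_n\gamma_n^2\operatorname{tr}\big(G^2p_{>n}(G)^2\big)$.*

1. *For a geometric phase with epoch length $K$, $V\lesssim D(\tau)/K$.*
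2. *Suppose $\lambda_i\le i^{-a}$, the phase has $M$ steps, and the $j$-th step from the end has size proportional to $j^a$. Then $V\lesssim\tau^{1/a}/M$.*

*Proof.* For part 1, let $\gamma$ be the initial stepsize. Fix $\mu_i$ and put $z_\ell=K\gamma\mu_i2^{-\ell}$.

If epoch $\ell$ has a successor, it contributes at most $z_\ell^2e^{-2z_{\ell+1}}/K=z_\ell^2e^{-z_\ell}/K$. The last epoch has $z_\ell\le\gamma\mu_i\le1$, so it contributes at most $z_\ell^2e^{1-z_\ell}/K$. The dyadic sum $\sum_\ell z_\ell^2e^{-z_\ell}$ is $\lesssim\min\{1,z_0\}^2$, and $z_0\le24\tau\lambda_i$ by (1). Now sum over $i$.

For part 2, the $j$-th step from the end has size $\eqsim(\tau/M)(j/M)^a$. The last $j$ steps have time $\tau_j\eqsim\tau(j/M)^{a+1}$. At that step, $p_{>n}(\mu_i)\le e^{1-\tau_j\mu_i}$. By (5),
$$V\lesssim\sum_{j\le M}\frac{\tau^2}{M^2}\Big(\frac jM\Big)^{2a}\tau_j^{-2+1/a}\eqsim\frac{\tau^{1/a}}{M^2}\sum_{j\le M}\Big(\frac jM\Big)^{-1+1/a}\lesssim\frac{\tau^{1/a}}M .\qquad∎$$

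### C.2 Lower Bounds

**Lemma C.3 (Unshifted coordinates).** *Suppose $Gv_i=\lambda_iv_i$. For every admissible schedule,*
$$\lambda_iv_i^\top Cv_i\gtrsim\sigma^2\Big(\frac{\min\{1,T\lambda_i\}^2}{M+N}+S\lambda_i^2e^{-4T\lambda_i}\Big).$$
*If the schedule is source-led and $t\ge s$, then $M+N$ may be replaced by $N$.*

*Proof.* By (2),
$$\lambda_iv_i^\top Cv_i\ge\sigma^2\sum_n\big(\gamma_n\lambda_iP_{>n}(\lambda_i)\big)^2 .$$
The first term follows from Cauchy–Schwarz, (4) and (3). For the second, keep only the target steps and use $P_{>n}(\lambda_i)\ge e^{-2T\lambda_i}$. For the last claim, apply Cauchy–Schwarz to the target steps and use Lemma B.1(3). ∎

## D Bias Error Analysis

### D.1 Upper Bounds

**Lemma D.1 (Leakage, upper bound).** *For an admissible source phase of time $s=16\tau$ and every vector $w$,*
$$\|p(G)w\|_H\lesssim\|e^{-2\tau H}w\|_H+\varepsilon\Lambda(\tau)\,\|(H+\tau^{-1}I)^{-1}w\|_H .$$
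*If $G$ and $H$ commute, the second term can be dropped.*

*Proof.* In the commuting case, $0\preceq p(G)\preceq e^{-sH/2}$ in a common eigenbasis, which proves the claim.

In general, write $G-H=G^{1/2}FH^{1/2}$. Mildness gives $\|F\|\le\sqrt2\,\varepsilon$. For any subproduct $g$ of $p$, define
$$X_g=-\sum_n\gamma_n\,g_{>n}(G)\,F\,g_{<n}(H),\qquad Y_g=g(G)F-Fg(H),$$
where the sum runs over the factors of $g$. All factors are contractions, so $\|X_g\|\le s\|F\|$ and $\|Y_g\|\le2\|F\|$. Telescoping gives
$$g(G)-g(H)=G^{1/2}X_gH^{1/2},\qquad GX_g-X_gH=Y_g. \tag{6}$$

Split $p=gh$ at the first step where the time reaches $s/2$. Each part has time at least $s/2-\max_n\gamma_n$. Thus $g(\lambda),h(\lambda)\le e^{1-s\lambda/2}$ on both spectra. We have
$$p(G)-p(H)=g(G)\big(h(G)-h(H)\big)+\big(g(G)-g(H)\big)h(H),$$
so the first identity in (6) yields
$$G^{1/2}\big(p(G)-p(H)\big)w=Gg(G)X_hH^{1/2}w+GX_gh(H)H^{1/2}w. \tag{7}$$

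For the first term of (7), use $X_h(H+s^{-1}I)=(G+s^{-1}I)X_h-Y_h$. Its norm is at most
$$\|F\|\big(\|Gg(G)(I+sG)\|+2\|Gg(G)\|\big)\,\|(H+s^{-1}I)^{-1}w\|_H\lesssim\varepsilon\|Ge^{-sG/4}\|\,\|(H+\tau^{-1}I)^{-1}w\|_H .$$
By (1), $\|Ge^{-sG/4}\|\le\frac32\Lambda(\tau)$.

For the second term, use $GX_g=X_gH+Y_g$. Its norm is at most
$$\|F\|\big(\|sHh(H)w\|_H+2\|h(H)w\|_H\big)\lesssim\|e^{-sH/4}w\|_H .$$
Both $\|e^{-sH/4}w\|_H$ and $\|p(H)w\|_H$ are at most $\|e^{-2\tau H}w\|_H$. The claim follows since $\|\cdot\|_H\eqsim\|\cdot\|_G$. ∎

### D.2 Lower Bounds

Work in the basis $(v_i)$, with signs chosen so that $w^*$ has nonnegative coordinates. For an index $j$ and a nonnegative vector $u$ with $u_j=0$ and $\|u\|_2\le1$, set
$$G_{u,j}=H-\varepsilon B,\qquad B=H^{1/2}(uv_j^\top+v_ju^\top)H^{1/2}.$$
This shift is $\varepsilon$-mild, because $\|uv_j^\top+v_ju^\top\|=\|u\|_2$. Coordinates outside $\operatorname{supp}(u)\cup\{j\}$ are unshifted in the sense of Lemma C.3.

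**Lemma D.2 (Leakage, lower bound).** *If $G=G_{u,j}$, every admissible schedule satisfies*
$$\|m\|_H\ge\max\Big\{\|P(H)w^*\|_H,\ \ \varepsilon\lambda_je^{-2T\lambda_j}\,u^\top H^{-1/2}f(H)w^*\Big\}.$$

*Proof.* A target step multiplies the mean by $I-\gamma_nH$. A source step multiplies it by $(I-\gamma_nH)+\varepsilon\gamma_nB$. The matrices $I-\gamma_nH$ and $B$ and the vector $w^*$ are entrywise nonnegative. So every term in the expansion of the product is nonnegative.

Keeping the terms of degree zero and one in $\varepsilon$ gives, entrywise,
$$m\ge P(H)w^*+\varepsilon\sum_{n\text{ source}}\gamma_nP_{>n}(H)\,B\,P_{<n}(H)w^* .$$
The first summand gives the first bound. For the second, note that $B_{ji}=u_i\sqrt{\lambda_i\lambda_j}$ and $P_{>n}(\lambda_j)\ge e^{-2T\lambda_j}$. Hence
$$\sqrt{\lambda_j}\,m_j\ge\varepsilon\lambda_je^{-2T\lambda_j}\sum_iu_i\lambda_i^{-1/2}f(\lambda_i)w_i^* .\qquad∎$$

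**Remark D.3.** Suppose $z=H^{-1/2}x$ is standard Gaussian on the target and $\|u\|_2=1$. Reweight the target law by
$$1-\varepsilon\,\frac{\operatorname{sign}(u^\top z)\operatorname{sign}(z_j)}{(\mathbb E|z_j|)^2}\in[1-2\varepsilon,1+2\varepsilon].$$
The resulting law has second moment $G_{u,j}$ and satisfies Assumption 1 with $\alpha=24$. Lemmas C.3 and D.2 apply to it unchanged.

## E Proof of Theorems in Main Text

### E.1 Proof of Theorem 3.1

First allow any admissible source phase of time $16\tau$. Let $\Delta$ be the error after the target steps, and put $\bar\sigma^2=(1+\mathrm{SNR})\sigma^2$. By (2) and Lemma C.1 with $A=H$,
$$\mathbb E\Delta=q(H)w^*,\qquad\operatorname{Cov}(\Delta)\preceq2\bar\sigma^2SH\preceq4\bar\sigma^2SG,\qquad\sigma^2+\alpha\mathbb E\|\Delta\|_G^2\le3\bar\sigma^2 .$$
Condition on $\Delta$ and apply Lemma C.1 with $A=G$. This gives
$$\mathrm{Risk}(\pi)\lesssim\|p(G)q(H)w^*\|_H^2+\bar\sigma^2S\operatorname{tr}\big(G^2p(G)^2\big)+\bar\sigma^2V .$$
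By (1), $\operatorname{tr}(G^2p(G)^2)\lesssim\operatorname{tr}(H^2e^{-4\tau H})$. Applying Lemma D.1 to $w=q(H)w^*$, we obtain
$$
\begin{aligned}
\mathrm{Risk}(\pi)\lesssim{}&\|e^{-2\tau H}w^*\|_H^2+\varepsilon^2\Lambda(\tau)^2\|(H+\tau^{-1}I)^{-1}q(H)w^*\|_H^2\\
&+\bar\sigma^2\big(V+S\operatorname{tr}(H^2e^{-4\tau H})\big).
\end{aligned}\tag{8}
$$
The geometric phase has stepsizes at most $16\tau/K\le\bar\gamma$, so it is admissible. Lemma C.2(1) completes the proof. ∎

### E.2 Proof of Theorem 3.2

Taking $G=H$ and summing Lemma C.3 over $i$ gives the variance term.

For the other two terms, let $j$ attain $\Lambda(T)$ and put $z=H^{-1/2}f(H)w^*$. Let $u$ be the normalization of $z-z_jv_j$, or zero if that vector vanishes. Take $G=G_{u,j}$. Lemma D.2 gives
$$\|P(H)w^*\|_H\le\|m\|_H,\qquad\varepsilon\Lambda(T)\|z-z_jv_j\|_2\le\|m\|_H .$$
With (3), the first inequality gives the bias term. Since $f\le1$, we also have
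$$\Lambda(T)z_j\le\sqrt{\lambda_j}\,P(\lambda_j)w_j^*\le\|m\|_H .$$
Thus $\varepsilon\Lambda(T)\|z\|_2\le2\|m\|_H$.

By Lemma B.1(1), $q(\lambda)/(\lambda+T^{-1})\le TP(\lambda)+f(\lambda)/\lambda$. Therefore
$$\varepsilon\Lambda(T)\|(H+T^{-1}I)^{-1}q(H)w^*\|_H\le\varepsilon T\Lambda(T)\|P(H)w^*\|_H+\varepsilon\Lambda(T)\|z\|_2\le3\|m\|_H .$$
This gives the leakage term. Averaging over the two choices of $G$ proves the first claim. For the second claim, use Lemma B.1(2) in place of Lemma B.1(1). ∎

### E.3 Proof of Theorems 4.1 and 4.2

Set $\tau=T$ and $K=16(M+N)\le32M$. Since $T\le(M+N)\bar\gamma$, Theorem 3.1 applies with the target steps of $\pi$. These keep the same $q$ and $S$. Comparing with Theorem 3.2 proves Theorem 4.1.

Now let $\pi$ be source-led. If $s\ge t$, use the same source phase with no target steps, and compare with the second claim of Theorem 3.2.

If $t>s$, take $G=H$. By (3) and Lemma C.3,
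$$\mathcal R_\varepsilon(\pi)\gtrsim\|e^{-2TH}w^*\|_H^2+\sigma^2D(T)/N .$$
Here $T\le2N\bar\gamma$. Run a geometric phase on target data with time $16T$ and epoch length $32N$. Theorem 3.1, with the target law as the source, $\varepsilon=0$, $q=1$ and $S=0$, gives the matching upper bound. ∎

### E.4 Proof of Theorem 4.3

Put $k_0=M\rho_0$, $k_1=M\rho_{\rm pre}$ and $k_2=M\rho_{\rm first}$. Direct calculation shows that, for $k>0$,
$$
\begin{aligned}
k^{-2ar}\le k/M&\iff k\ge k_0,\\
\varepsilon^2k^{-2a}\le k/M&\iff k\ge k_1,\\
\varepsilon^{2/r}(k/N)^{1-1/r}k^{-2a}\le k/M&\iff k\ge k_2 .
\end{aligned}\tag{9}
$$
The same equivalences hold with all inequalities reversed.

**Upper bounds.** Let $k_0\le k\le M^{1/(2a+1)}$ and $\tau=ck^a$. Take $N$ target steps of size $t/N$, where $0\le t\le cN$. Follow them with the source phase of Lemma C.2(2), whose stepsizes are $\lesssim\tau/M\le c$. Since $\operatorname{tr}H\le\sum_ii^{-a}$, a small constant $c$ makes this schedule admissible on all of $\mathcal P$.

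On $\mathcal P$ we have $\bar\sigma^2\le1+\alpha$ and $\|e^{-2\tau H}w^*\|_H^2\lesssim\tau^{-2r}$. Moreover,
$$\|(H+\tau^{-1}I)^{-1}q(H)w^*\|_H\le\sup_{0<\lambda\le1}\lambda^{r-1}e^{-t\lambda}\lesssim(1+t)^{1-r}.$$
Insert these bounds, $S=t^2/N$, (5) and Lemma C.2(2) into (8). With the first line of (9), we get
$$\mathrm{Risk}(\pi)\lesssim\frac kM+k^{-2a}\Big(\varepsilon^2(1+t)^{2-2r}+\frac{t^2k}N\Big).$$

- With $t=0$ and $k=\max\{k_0,k_1\}$, (9) gives the rate $\rho_0+\rho_{\rm pre}$.
- Running that single phase on target data, with $(N,0)$ in place of $(M,\varepsilon)$, gives $\rho_{\rm sup}$.
- If $k_2<k_1$, take $k=\max\{k_0,k_2\}$ and $t=c(\varepsilon^2N/k)^{1/(2r)}$. The bracket is $\lesssim\varepsilon^{2/r}(k/N)^{1-1/r}$, so (9) gives $\rho_0+\rho_{\rm first}$.

The first two schedules are source-led, and the first and third are target-first. This proves both upper bounds.

**The lower bound $\rho_0$.** Let $k=\lceil k_0\rceil$, $\mu=k^{-a}$, $G=H=\mu I_k$ and $w^*=\mu^{r-1/2}v_1$. If $T\mu\le1$, then (3) gives risk $\gtrsim\mu^{2r}\gtrsim\rho_0$. Otherwise Lemma C.3 gives risk $\gtrsim k/M\ge\rho_0$.

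**All schedules.** Put $\kappa=\min\{k_1,k_2\}$. By the preceding paragraph, we may assume $\kappa\ge k_0$. Let
$$k=\lceil\kappa\rceil,\qquad\mu=(k+2)^{-a},\qquad\nu=\min\big\{1,(\kappa/(\varepsilon^2N))^{1/(2r)}\big\}.$$
Since $\kappa/(\varepsilon^2N)\ge\kappa/M\ge\kappa^{-2ar}$, we have $\nu\ge\mu$. The instance
$$H=\operatorname{diag}(\nu,\mu I_{k+1}),\qquad w^*=\nu^{r-1/2}v_1,\qquad G=G_{v_1,2}$$
belongs to $\mathcal P$ and has $k$ unshifted coordinates. Every schedule falls into one of three cases.

- If $T\mu\ge1$, Lemma C.3 gives risk $\gtrsim\kappa/M$.
- If $T\mu<1$ and $t\nu\ge1/4$, then $S\ge t^2/N\gtrsim1/(N\nu^2)$. Lemma C.3 gives risk $\gtrsim\kappa\mu^2/(N\nu^2)\ge\varepsilon^2\mu^2\nu^{2r-2}$.
- If $T\mu<1$ and $t\nu<1/4$, then $P(\nu)+f(\nu)\ge q(\nu)\ge3/4$. Since $\nu\ge\mu$, Lemma D.2 gives
$$\|m\|_H\gtrsim P(\nu)\nu^r+\varepsilon\mu f(\nu)\nu^{r-1}\gtrsim\varepsilon\mu\nu^{r-1}.$$

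It remains to check that $\varepsilon^2\mu^2\nu^{2r-2}\gtrsim\kappa/M$. We have $\mu\eqsim\kappa^{-a}$. If $\nu=1$, the claim follows from (9) and $\kappa\le k_1$. Otherwise $\varepsilon^2\nu^{2r-2}=\varepsilon^{2/r}(\kappa/N)^{1-1/r}$, and it follows from (9) and $\kappa\le k_2$.

**Source-led schedules.** We may assume $k_1\ge k_0$. Let
$$k=\lceil k_1\rceil,\qquad l=\lceil N^{1/(2ar+1)}\rceil\le k,\qquad\nu=(l+1)^{-a},\qquad\mu=(k+l+2)^{-a}.$$
In dimension $d=k+l+2$, take
$$H=\operatorname{diag}(1,\nu I_l,\mu I_{k+1}),\qquad w^*=\frac{v_1+\nu^{r-1/2}v_2}{\sqrt2},\qquad G=G_{v_1,d}.$$
This instance belongs to $\mathcal P$, and only its first and last coordinates are shifted.

Suppose $t\ge s$. If $T\nu\le1$, Lemma D.2 and (3) give risk $\gtrsim\nu^{2r}\gtrsim\rho_{\rm sup}$. Otherwise the last claim of Lemma C.3 gives risk $\gtrsim l/N\ge\rho_{\rm sup}$.

Suppose $s>t$. If $T\mu\ge1$, Lemma C.3 gives risk $\gtrsim k/M\ge\rho_{\rm pre}$. Otherwise, $P(1)+2f(1)\ge1$ by Lemma B.1(2). Lemma D.2 then gives risk $\gtrsim\varepsilon^2\mu^2\eqsim\rho_{\rm pre}$. ∎

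### E.5 Proof of Proposition 4.4

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose laws indexed by $\theta\in\{\pm1\}^k$ have KL divergence at most $1$ whenever their indices differ in one coordinate. Then every estimator of $\theta$ makes $\gtrsim k$ sign errors in expectation for some $\theta$.

Let $\kappa=\min\{k_1,(M/N)^{1/(2a)}\}\ge1$, $k=\lceil\kappa\rceil$ and $\mu=(k+1)^{-a}$. Put $\eta^2=c\kappa^{2a+1}/M$ for a small constant $c\le1/16$. Then
$$\eta\le\varepsilon/4,\qquad N\eta^2/k\le c,\qquad M\mu^2\eta^2/k\le c. \tag{10}$$
In $\mathbb R^{k+1}$, let $v=(1,0,\dots,0)$, $u_\theta=(0,\theta)/\sqrt k$ and $b_\theta=v+\eta\sqrt\mu\,u_\theta$. Take Gaussian covariates and noise, with
$$G=\tfrac14(vv^\top+\mu I),\qquad H_\theta=\tfrac14(b_\theta b_\theta^\top+\mu I),\qquad w_\theta^*=4^{-r}b_\theta .$$
The vector $w^*_\theta$ is an eigenvector of $H_\theta$ with eigenvalue in $[1/4,1]$. All other eigenvalues equal $\mu/4$. Moreover,
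$$E_\theta:=G^{-1/2}H_\theta G^{-1/2}-I=\frac{\eta}{\sqrt{1+\mu}}(vu_\theta^\top+u_\theta v^\top)+\eta^2u_\theta u_\theta^\top$$
has norm at most $2\eta\le\varepsilon/2$. Hence all these instances belong to $\mathcal P$.

Let $\theta,\theta'$ differ in one coordinate. Source covariates contribute nothing to the KL divergence. Each target covariate contributes $\lesssim\|E_\theta-E_{\theta'}\|_F^2\lesssim\eta^2/k$. Each label contributes $\lesssim\|w^*_\theta-w^*_{\theta'}\|_G^2\lesssim\mu^2\eta^2/k$. By (10), the total is at most $1$ for small $c$.

Estimate $\theta$ by the signs of the last $k$ coordinates of the given estimator. Since $H_\theta\succeq\mu I/4$, each wrong sign adds $\gtrsim\mu^2\eta^2/k$ to the loss. Assouad's lemma gives risk $\gtrsim\mu^2\eta^2\gtrsim\kappa/M$. ∎
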